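# Tight Generalization Rates for Constant-Stepsize Muon on Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis bounds the nuclear norm of the population gradient of Muon trained on $n$ examples. For linear networks with $d$ features, it gives the rate $\widetilde O(\sqrt{d/n})$. If the covariance eigenvalues decay as $j^{-p}$ and the predictions stay bounded, it also gives $\widetilde O(n^{-p/(2(p+1))})$. We prove that, in the worst case over smooth Lipschitz nonconvex losses, Muon cannot beat the smaller of these rates. The lower bound holds for Muon started at zero with any data-independent constant stepsize, momentum and batch size, and any horizon $T$, up to a power of $\log(nT)$. Batches are full or sampled with replacement. A matching upper bound holds without the condition on the predictions. In particular, in high dimension and without eigenvalue decay, polynomially many passes give the rate $\widetilde\Theta(n^{-1/4})$, which one pass already attains. For tunings that track the empirical gradient accurately, we also construct a problem on which every iterate obeys the lower bound with probability at least $3/4$.

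## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Most of its theory counts gradient evaluations. When a fixed training set is reused, one also wants to know how many distinct examples are needed to make the population gradient small.

The paper *Generalization Analysis of Muon* (Anonymous, 2026) gives upper bounds on this number by combining a convergence theorem with uniform convergence of gradients. Its general rate is $\widetilde O(\sqrt{r(d_1+d_2)/n})$ for $d_1\times d_2$ iterates of rank $r$. For linear networks with eigenvalue decay $j^{-p}$, it obtains the dimension-independent rate $\widetilde O(n^{-p/(2(p+1))})$.

These rates could be loose for two reasons. Uniform convergence pays for every model within reach of the algorithm, including those it never visits. The analysis also considers one family of tunings, whereas small batches or heavy momentum might protect against overfitting. Lower bounds on oracle complexity address neither point, because a training set can be queried many more than $n$ times. We therefore ask:

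*Can a sharper analysis, or a different tuning, improve the population rate of Muon?*

For linear networks and constant tunings, we show that only logarithmic improvements are possible.

- **A lower bound for every constant tuning.** For each stepsize, momentum, batch size and horizon, there is a linear network with a smooth Lipschitz loss on which the expected average population gradient is at least $\min\{\sqrt{d/n},\,n^{-p/(2(p+1))}\}$, up to a power of $\log(nT)$.

- **The optimal rate.** We prove a matching upper bound, removing a boundedness condition from the earlier analysis. This determines the best worst-case rate of polynomially long runs up to logarithms.

- **A lower bound for every iterate.** When the momentum tracks the empirical gradient accurately, a single problem defeats every early-stopping rule with probability at least $3/4$.

The main construction uses saddle points to amplify sampling noise. It drives Muon to a model whose gradient gap is, up to logarithms, as large as the uniform bound.

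## 2 Related Work

**Lower bounds for Muon.** Hübler et al. (2026) and Zhang & Lin (2026) prove oracle lower bounds for nuclear-norm stationarity, extending the Euclidean theory of Arjevani et al. (2023). Tao et al. (2026) bound the iteration complexity of Muon from below for each fixed stepsize and momentum, and Drori & Shamir (2020) study the analogous question for SGD. These bounds decrease with the number of oracle calls. Ours decreases only polylogarithmically with the length of the run. Two of our auxiliary examples adapt known obstructions: confinement to a lattice (Gonon et al., 2026) and the bias of sign methods under skewed noise (Karimireddy et al., 2019).

**Uniform convergence of gradients.** Mei et al. (2018), Foster et al. (2018) and Lei (2026) developed the tools on which Anonymous (2026) builds. Arora et al. (2023) obtained a polylogarithmic dependence on the radius for Lipschitz generalized linear models. A standard way to show that a uniform bound is tight is to choose a model whose coordinates match the signs of the sampling errors (Feldman, 2016; Foster et al., 2018). We must show that Muon finds such a model.

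**Overfitting by gradient methods.** Amir et al. (2021), Schliserman et al. (2024) and Burla & Livni (2026) prove lower bounds on the function-value risk of gradient methods in convex optimization. From this line of work we borrow the idea of a faint term that writes the sample into the iterate, after which a stronger term takes over. Braun et al. (2026) compare the overfitting of spectral and ordinary gradient descent in classification. To our knowledge, no earlier work determines the population stationarity rate of multi-pass Muon over all constant tunings.

## 3 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We put $r_+=\max\{r,0\}$ and $r\vee s=\max\{r,s\}$.

A linear network has the loss $f(\mathbf W;x,y)=\ell(y,a^\top\mathbf Wx)$, where $\mathbf W\in\mathbb R^{d_1\times d}$, $a$ is a fixed unit vector and $x\in\mathbb R^d$ is the feature vector. A *problem* consists of $\ell$ and a distribution of $(x,y)$. The population risk is $F$, and $F_S$ is the empirical risk on a sample $S$ of $n$ independent examples.

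**Assumption 1 (Loss).** For every $y$, the function $\ell(y,\cdot)$ is nonnegative, $1$-Lipschitz and $1$-smooth, and $\ell(y,0)\le1$.

**Assumption 2 (Features).** We have $\|x\|\le1$, and the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathbb E[xx^\top]$ satisfy $\lambda_j\le j^{-p}$.

Let $\mathcal P_{p,d}$ be the class of these problems, where $p\ge1$. For $p=1$, the eigenvalue condition already follows from $\|x\|\le1$.

> **Algorithm 1 (Muon).** Set $\mathbf W_0=0$. For $t=0,\dots,T-1$:
> 1. Let $\mathbf G_t$ be the average gradient at $\mathbf W_t$ of $B$ independent uniform draws from $S$.
> 2. Set $\mathbf M_0=\mathbf G_0$, or $\mathbf M_t=\beta\mathbf M_{t-1}+(1-\beta)\mathbf G_t$ if $t\ge1$.
> 3. Set $\mathbf W_{t+1}=\mathbf W_t-\eta\,\mathrm{polar}(\mathbf M_t)$, where $\mathrm{polar}(0)=0$.

A *tuning* is a quadruple $(\eta,\beta,B,T)$ with $\eta>0$ and $\beta\in[0,1)$. It may depend on $n,p,d$, but not on the data. We allow $B=\infty$, meaning $\mathbf G_t=\nabla F_S(\mathbf W_t)$. As in Anonymous (2026), performance is measured by the average population gradient, and we consider its expectation

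$$\mathrm{Err}=\mathbb E\,\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf W_t)\|_*.$$

Every gradient has the form $ag^\top$, with nuclear norm $\|g\|$ and polar factor $ag^\top/\|g\|$. The iterates therefore have rank at most one, and $w_t=\mathbf W_t^\top a$ follows normalized SGD with momentum. The proofs work with $w_t$.

## 4 Main Results

Section 4.1 states the lower bound, Section 4.2 matches it, and Section 4.3 treats early stopping. Throughout, let

$$d_*=\min\{d,n^{1/(p+1)}\},\qquad b=\sqrt{\frac{d_*}{n}}=\min\Big\{\sqrt{\frac dn},\;n^{-\frac p{2(p+1)}}\Big\},\qquad\Lambda=\log(nT).$$

### 4.1 A Lower Bound for Every Tuning

The following theorem is our main result (see Section C.1 for the proof).

**Theorem 1 (Lower bound for Muon).** *There are universal constants $K$ and $n_0$ with the following property. For all $n\ge n_0$, $p\ge1$ and $d\ge1$, and for every tuning of Algorithm 1, some problem in $\mathcal P_{p,d}$ satisfies*

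$$\mathrm{Err}\ge b\,\Lambda^{-K}.$$

**Remark 1 (Comparison).** For $d\ge n^{1/(p+1)}$, the exponent matches Theorem 10 and Remark 5 of Anonymous (2026). For $p=1$ and $d_1\le d\le\sqrt n$, the bound matches the rate $\sqrt{r(d_1+d_2)/n}$ of their Theorem 6 at $r=1$.

**Remark 2 (Idea of the proof).** One-dimensional examples rule out tunings that travel too little, overshoot or fluctuate too much. For the other tunings, we place about $d_*$ low-variance coordinates at the tops of double wells. Each falls to the side indicated by the sampling error of its own examples. Those examples then exert a net empirical force of size $\widetilde\Theta(b)$ on one high-variance coordinate. This force is absent from the population risk, and it keeps Muon from remaining near a population stationary point.

### 4.2 A Matching Upper Bound

Remark 5 of Anonymous (2026) assumes that the mean squared prediction along the trajectory is $\widetilde O(1)$. This condition can be dropped (see Section C.3).

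**Theorem 2 (Upper bound for Muon).** *Let $n\ge2$, $\eta=b^3$, $1-\beta=b^2$, $B=1$ and $T=\lceil b^{-4}\rceil$. Every problem in $\mathcal P_{p,d}$ satisfies $\mathrm{Err}\le C_p\,b\sqrt{\log n}$, where $C_p$ depends only on $p$.*

This tuning has $T\le n^2$, so the two theorems give the optimal rate.

**Corollary 3 (Optimally tuned Muon).** *Fix $p\ge1$ and $A\ge2$. Up to powers of $\log n$,*

$$\inf_{\eta,\beta,B,\;T\le n^A}\ \sup_{\mathcal P_{p,d}}\ \mathrm{Err}=\widetilde\Theta\Big(\min\Big\{\sqrt{\frac dn},\;n^{-\frac p{2(p+1)}}\Big\}\Big).$$

**Remark 3 (The value of reusing data).** For $p=1$ and $d\ge\sqrt n$, the rate is $n^{-1/4}$. One pass over $n$ fresh examples already attains it (Cutkosky & Mehta, 2020). Variance reduction attains $O(n^{-1/3})$ under Assumptions 1 and 2 (Fang et al., 2018). Hence, for $p<2$ and $d\ge n^{1/(p+1)}$, every tuning with polynomial $T$ is polynomially suboptimal in the worst case.

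### 4.3 A Lower Bound for Every Iterate

Theorem 1 concerns the average over the trajectory. For accurate tunings, even the best iterate obeys the bound (see Section C.2).

**Theorem 4 (Early stopping).** *Let $n\ge n_0$ and $d_*\ge\log n$. There is a problem in $\mathcal P_{p,d}$, depending only on $n,T,p,d$, with the following property. For every $(\eta,\beta,B)$ such that*

$$\frac\eta{1-\beta}+\sqrt{\frac{1-\beta}B}\le b\,\Lambda^{-K},$$

*with probability at least $3/4$,*

$$\min_{t<T}\|\nabla F(\mathbf W_t)\|_*\ge b\,\Lambda^{-K}.$$

*On the same event, $|a^\top\mathbf W_tx|\le6$ for all $t<T$ and all $x$ in the support.*

**Remark 4.** The two terms in the hypothesis are the momentum lag and the momentum noise in the optimization bound of Anonymous (2026). That paper uses $\eta\asymp T^{-3/4}$ and $1-\beta\asymp T^{-1/2}$. Such a tuning either satisfies the hypothesis or has $\eta T\lesssim\Lambda^K/b$. In the second case, the ramp in the proof of Lemma 5(b) keeps every gradient above a constant times $b\Lambda^{-K}$. The predictions are bounded in both cases, so assuming bounded predictions does not improve the exponent for these tunings.

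## 5 Conclusion and Future Work

We determined, up to logarithms, the best worst-case population gradient that polynomially long runs of constant-stepsize Muon achieve on linear networks. The rate predicted by uniform convergence is correct, and no choice of momentum or batch size improves it.

Our results do not cover varying or data-dependent stepsizes, weight decay, or sampling without replacement. We also leave open the optimally tuned rate at ranks $r>1$, and whether Theorem 4 extends to all tunings.

## A Necessary Conditions on the Tuning

### A.1 Definitions and Useful Facts

Put

$$\alpha=1-\beta,\quad N=\frac B\alpha,\quad D=\frac\eta\alpha,\quad R=\eta T,\quad L=\Big\lceil\frac{\Lambda^5}\alpha\Big\rceil,\quad\vartheta=\Lambda^{-K/2},\quad\epsilon=\vartheta^2b.$$

Thus $N$ is the effective batch size, $D$ is the distance travelled during one momentum time, and $R$ bounds the path length.

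From now on, $\widetilde O$ and $\widetilde\Omega$ hide powers of $\Lambda$ whose exponents **do not depend on $K$**. Finitely many such exponents occur. We choose $K$ last, so large that every quantity $\widetilde O(\vartheta)$ below is $o(1)$. All $o(1)$ terms vanish as $n\to\infty$, uniformly in the other parameters. The letters $c$ and $C$ denote positive universal constants.

A *force* is a $1$-Lipschitz function $\psi:\mathbb R\to[-1,1]$ with $\int_0^r\psi\le2$ for all $r$. Its loss $1-\frac12\int_0^r\psi$ satisfies Assumption 1. We describe an example by a pair $(x,\psi)$, with the label selecting the force.

Write $[\,\cdot\,]_k$ for the average over batch $k$. Algorithm 1 becomes

$$v_t=\sum_{k\le t}\omega_{t,k}\big[\psi(\langle w_k,x\rangle)x\big]_k,\qquad w_{t+1}=w_t+\gamma_tv_t,\qquad\gamma_t=\frac\eta{\|v_t\|},$$

where $\omega_{t,0}=\beta^t$ and $\omega_{t,k}=\alpha\beta^{t-k}$ for $k\ge1$. We set $\gamma_t=0$ if $v_t=0$. At time $t$, steps $k\le t-L$ are called *old* and the others *recent*. The old steps have total weight at most $\beta^L\le e^{-\Lambda^5}$. When $B=\infty$, all concentration statements about batches hold with zero deviation.

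Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and define

$$\psi_0(r)=\mathrm{clip}(2-r),\quad\chi_{r_0,r_1}(r)=\mathrm{sign}(r)\min\{(|r|-r_0)_+,r_1\},\quad\Pi_I(r)=(1-\mathrm{dist}(r,I))_+.$$

We use the Berry–Esseen theorem in the following form. Let $X$ be a sum of independent variables, each within $M$ of its mean, and let $X'$ be Gaussian with the same mean and variance. For every function $\varphi$ of total variation at most $2$,

$$|\mathbb E\varphi(X)-\mathbb E\varphi(X')|\lesssim M/\sqrt{\mathrm{Var}X}.\tag{A.1}$$

### A.2 One-Dimensional Obstructions

**Lemma 5.** *Suppose that a tuning has $\mathrm{Err}\le\epsilon$ on every problem in $\mathcal P_{p,d}$. Then*

*(a) $\epsilon\gtrsim n^{-1/2}$;*

*(b) $\eta\le4\epsilon$ and $R\gtrsim(D\vee1)/\epsilon$;*

*(c) $N\ge\Lambda^{-6}/\epsilon$;*

*(d) $D\le\Lambda^{40}(\epsilon^2\sqrt N+\epsilon^3N)$.*

*Proof.* All problems in this proof use one coordinate, so $w_{t+1}=w_t+\eta\,\mathrm{sign}(v_t)$.

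**(a)** For the logistic loss with $x=1$, we have $F'(w)=(1+e^{-w})^{-1}-\mathbb P(y=1)$. A random iterate therefore yields an estimator of any Bernoulli mean with expected error at most $\epsilon$. The minimax error of this estimation problem is of order $n^{-1/2}$.

**(b)** We use three deterministic problems.

First take $x=1$ and the force $\mathrm{clip}(r_0-r)$, where $r_0=\min\{\eta,1\}/2$. The iterates lie in $\eta\mathbb Z$, so $|F'(w_t)|\ge r_0/2$. Hence $\eta\le4\epsilon$.

Next take the ramp with force $\psi_0$ and $x=\min\{1,1/R\}$. Since $|w_tx|\le1$, every iterate has $|F'(w_t)|=x/2$. Hence $R\ge1/(2\epsilon)$.

Finally, if $D\ge12$, take $\psi_0$ and $x=1$. For $t<1/(2\alpha)$ we have $v_t\ge2\beta^t-1>0$, and thus $w_t=\eta t$. Since $|F'|=1/2$ on $[3,\infty)$, we get $\epsilon\gtrsim\min\{D/R,1\}$. This proves (b), which also gives $L=o(T)$.

The remaining claims are trivial for $B=\infty$, so assume $B<\infty$.

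**(c)** If $BL>n$, the claim follows from (a). Otherwise, with probability $\pi=1/(4BL)$, let the example be *rare*, with $x=1$ and force $-\min\{(r+1)_+,1\}$. All other examples have $x=(nT)^{-2}$ and force $\psi_0$, which equals $1$ along the whole run.

If no recent draw is rare, then $v_t\ge(1-\beta^L)(nT)^{-2}-\beta^L>0$. Each step therefore goes to the right with probability at least $3/4$. Markov's inequality gives $\mathbb P(w_t\ge0)\ge1/2$. Since $F'\ge\pi/4$ on $[0,\infty)$, we obtain $\epsilon\gtrsim1/(BL)\gtrsim1/(N\Lambda^5)$.

**(d)** Put $g=\Lambda^{11}\epsilon$. Take $x=1$, a uniform sign $y$, and the force $-\chi_{0,g}+\frac y2\Pi_{[-1,1]}$. Then $|F'(w)|=\frac12\min\{|w|,g\}$, so

$$\frac1T\sum_{t<T}\mathbb P(|w_t|>g)\le2\Lambda^{-11}.\tag{A.2}$$

By (a), the sample mean of $y$ satisfies $|\bar y|\le g$ with probability $1-o(1)$. Given such a sample, the variables $\xi_i=([y]_i-\bar y)/2$ are independent and centered, with variance $\asymp1/B$. Whenever $|w_i|\le1$, the average force in batch $i$ is $\xi_i+e_i$ with $|e_i|\le2g$.

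*Step 1: $D\le\Lambda^3(g+g^3N)$.* Suppose otherwise. Let $k=\lceil3g/\eta\rceil$ and $k_1=\lceil\Lambda\rceil k$. Then

$$\alpha(k_1+k)=o(1),\qquad\eta(k_1+k)=o(1),\qquad g(k_1+k)\le\sqrt{k/B}.$$

Condition on the draws up to a time $t$ with $|w_t|\le g$. Assume $v_t\ge0$, the other sign being handled in the same way. For $s\le k_1+k$,

$$\beta^{-s}v_{t+s}=v_t+\alpha\sum_{i=1}^s\beta^{-i}(\xi_{t+i}+e_{t+i}).$$

The terms $e_{t+i}$ contribute at most $4\sqrt{k/B}$ to the sum. By (A.1), the noise part of the sum at $s=k_1$ exceeds $\Lambda^{1/4}\sqrt{k/B}$ with probability $1/2-o(1)$. By Kolmogorov's inequality, it changes by less than half this amount during the next $k$ steps with probability $1-o(1)$.

On these events, $w_{t+k_1+k}-w_{t+k_1}\ge3g$. So with probability at least $1/3$, one of the times $t$, $t+k_1$, $t+k_1+k$ has $|w|>g$. Since $k_1+k=o(T)$, this contradicts (A.2).

*Step 2: Diffusion.* If $g^2N\ge\Lambda^{-28}$, Step 1 implies (d). Otherwise $D\le2\Lambda^3g$. Redefine $k=\lceil\Lambda^{-22}/(g^2B)\rceil$. Then $k\ge L$, and (c) gives $\eta k=o(1)$. For $t\ge L$, set

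$$\nu_s=\sum_{s-L<i\le s}\alpha\beta^{s-i}\xi_i,\qquad X=\sum_{s=t}^{t+k-1}\mathrm{sign}(\nu_s),\qquad Y=\sum_{s=t}^{t+k-1}\mathbf 1\{|\nu_s|\le3g\}.$$

If $|w_t|\le g$, then $|w_i|\le1$ for $t-L\le i\le t+k$. In that case $|v_s-\nu_s|\le3g$, and hence

$$|w_{t+k}-w_t|\ge\eta(|X|-2Y).\tag{A.3}$$

Let $Z=\sum_{t-L<i<t+k}\xi_i$. Each $\mathbb E[\xi_i\,\mathrm{sign}(\nu_s)]$ is nonnegative, because the sign is nondecreasing in $\xi_i$. The weights in $\nu_s$ are at most $\alpha$, so

$$\mathbb E[XZ]\ge\frac1\alpha\sum_s\mathbb E|\nu_s|\gtrsim\frac k{\alpha\sqrt N}.$$

Since $\mathbb EZ^2\lesssim k/B$, the Cauchy–Schwarz inequality gives $\mathbb EX^2\gtrsim k/\alpha$.

Split $X$ into blocks of $L$ terms. The odd blocks are independent, and so are the even blocks. Hence $\mathbb E(X-\mathbb EX)^4\lesssim k^2L^2$, and $\mathbb EX^4\lesssim\Lambda^{10}(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\gtrsim\sqrt{k/\alpha}$ with probability $\gtrsim\Lambda^{-10}$.

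On the other hand, (A.1) and (c) give $\mathbb EY\lesssim kg\sqrt N\lesssim\Lambda^{-11}\sqrt{k/\alpha}$. Therefore $|X|-2Y\gtrsim\sqrt{k/\alpha}$ with probability $\gtrsim\Lambda^{-10}$.

By (A.2), for some $t\in[L,T/2]$ we have $|w_t|\vee|w_{t+k}|\le g$ with probability $1-O(\Lambda^{-11})$. The two events intersect, so (A.3) yields

$$g\gtrsim\eta\sqrt{k/\alpha}\ge\frac D{\Lambda^{11}g\sqrt N}.$$

This proves (d). □

## B The Hard Problem

Throughout this section, we assume that

$$d_*\ge\log n,\qquad\eta\le1,\qquad D\le T,\qquad\text{and (c), (d) of Lemma 5 hold.}\tag{B.1}$$

### B.1 Construction

Set

$$h=\Big\lfloor\frac{d_*}4\Big\rfloor,\quad\kappa=\frac{\vartheta b\sqrt h}{D\vee1},\quad\kappa'=\Lambda^{-5}\kappa,\quad\theta=\Lambda^{-8},\quad\delta=e^{-\Lambda^4}.$$

Since $hb^2\le1$, we have $\kappa\le\vartheta$. Also $1/\kappa'\le e^{O(\Lambda)}$. Define

$$\psi_A=\chi_{\delta b,\theta}-\chi_{4,2\theta},\qquad\psi_P=\tfrac\theta4\,\Pi_{[2,6]}.$$

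The force $\psi_A$ is that of a double well. It is odd and vanishes on $[-\delta b,\delta b]$. It equals $\theta$ on $[\theta+\delta b,4]$ and $-\theta$ on $[4+2\theta,\infty)$.

Choose orthonormal vectors $e_0,e_*,e_1,\dots,e_h,e'_1,\dots,e'_h$. Draw a *cell* $j\in\{1,\dots,h\}$ and a sign $\zeta$ uniformly, and independently draw one of five kinds of example.

| Kind | Probability | Feature | Force |
|---|---|---|---|
| clock | $9/10$ | $\kappa'e'_j$ | $\psi_0$ |
| slow clock | $1/40$ | $\sqrt\delta\,e_*$ | $\psi_0$ |
| anchor | $1/40$ | $e_0/2$ | $-\chi_{\sqrt\delta,1}$ |
| amplifier | $1/40$ | $\kappa e_j$ | $\psi_A$ |
| probe | $1/40$ | $\zeta e_0/2+\kappa e_j$ | $\psi_P+\zeta\delta\,\Pi_{[-1,1]}$ |

We call $\zeta\delta\,\Pi_{[-1,1]}$ the *seed*. The clocks control the normalization, and the slow clock has force $1$ throughout the run.

The matrix $\mathbb E[xx^\top]$ is diagonal, with $2h+2\le d_*$ nonzero entries. All but one are at most $b^2\le d_*^{-p}$. The problem therefore belongs to $\mathcal P_{p,d}$.

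We track the *readings*

$$u=\tfrac12\langle w,e_0\rangle,\qquad U=\mathrm{clip}(u),\qquad z_j=\kappa\langle w,e_j\rangle,\qquad c_j=\kappa'\langle w,e'_j\rangle.$$

**Lemma 6 (Population gradient).** *For every $w$:*

*(a) $|U|\lesssim\|\nabla F(w)\|+\sqrt\delta$.*

*(b) If $m$ cells have $z_j\in[2\theta,\infty)\setminus[3,5]$, then $\|\nabla F(w)\|\gtrsim\kappa\theta\sqrt m/h$.*

*(c) If all $c_j\le1$, then $\|\nabla F(w)\|\gtrsim\kappa'/\sqrt h$.*

*Proof.* In direction $e_0$, the anchor force has magnitude at least $|U|-\sqrt\delta$. After averaging over $\zeta$, the probes contribute at most $\theta|U|+\delta$. This gives (a). In each cell counted in (b), the amplifier force has magnitude $\theta$, while the probe force has magnitude at most $\theta/4+\delta$. In (c), all clock forces equal $1$. □

### B.2 A Good Event

Put

$$H=\min\{h,N\},\quad\gamma=\frac{8\eta\sqrt H}{\kappa'},\quad\Gamma=\kappa^2\gamma,\quad Q=\Big\lceil\frac{\Lambda^2h}\Gamma\Big\rceil,\quad t_*=\lceil\Lambda^5\rceil Q.$$

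Using $\kappa D\le\vartheta b\sqrt h$, $\eta/B=D/N$ and Lemma 5(d), we obtain

$$\kappa\eta L=\widetilde O(\vartheta),\qquad\frac\Gamma{\alpha h}=\widetilde O(\vartheta b),\qquad\frac\Gamma B=\widetilde O(\epsilon^2).\tag{B.2}$$

In particular, $Q\ge L$ and $\Gamma Q/h\asymp\Lambda^2$. Each $z_j$ changes by $o(\theta)$ in $L$ steps. We divide the steps before $t_*$ into *blocks* of length $Q$.

The *class* of an example is its kind, together with its cell if the feature depends on $j$. The class does not reveal $\zeta$. Let $A_j$ and $P_j$ be the amplifier and probe classes of cell $j$. The *mass* of a class $E$ at time $t$ is $\sum_k\omega_{t,k}[\mathbf 1_E]_k$. Let $q_t$ be the Euclidean norm of the vector of the $h$ clock masses, and set

$$\bar\gamma_t=\min\Big\{\frac\eta{\kappa'q_t},\gamma\Big\},\qquad\Gamma_{k,t}=\kappa^2\sum_{s=k}^{t-1}\gamma_s\omega_{s,k},\qquad\bar\Gamma_{k,t}=\kappa^2\sum_{s=k}^{t-1}\bar\gamma_s\omega_{s,k}.$$

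The barred quantities depend only on the classes of the draws.

Let $n\sigma_j$ be the sum, and $\bar\zeta_j$ the average, of the signs of the examples of class $P_j$ in $S$. Let $\Phi(w)$ be the average over $S$ of $2\psi(\langle w,x\rangle)\langle x,e_0\rangle$. This is the empirical force on $u$.

**Lemma 7.** *With probability at least $3/4$, the following hold for all cells and all times up to $T$.*

- **(E1)** *The frequency of each class in $S$ is $1+o(1)$ times its probability. Moreover,*
$$\sum_j(\sigma_j)_+\ge\frac b{50},\qquad\sum_j\sigma_j^2\le\frac1n,\qquad\max_j|\bar\zeta_j|\le b\log n.$$
- **(E2)** *For $t\ge L$, the anchor and slow-clock masses are at least $1/41$, and every other class has mass $O(\Lambda/H)$. If also $N\ge h\Lambda^2$, each mass is $1+o(1)$ times the probability of its class. In each block, every class $E$ indexed by a cell satisfies $\sum_k[\mathbf 1_E]_k\asymp Q/h$.*
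- **(E3)** *For $t\ge L$, $\;2\langle v_t,e_0\rangle=\sum_k\omega_{t,k}\Phi(w_k)+O(\sqrt{\Lambda/N}+\delta)$.*
- **(E4)** *For $t\le t_*$, $\;\big|\sum_{1\le k<t}\bar\Gamma_{k,t}[(\zeta-\bar\zeta_j)\mathbf 1_{P_j}]_k\big|=\widetilde O(\epsilon)$.*
- **(E5)** *$q_t\ge1/(8\sqrt H)$.*

*Given any sample satisfying (E1), properties (E2)–(E4) fail with probability at most $n^{-2}$.*

*Proof.* Each class has expected size $\gtrsim\sqrt n$. The Chernoff and Hoeffding inequalities give the claims about frequencies and $\bar\zeta_j$ with probability $1-o(1)$. A sum of $m$ random signs has expected positive part at least $\frac12\sqrt{m/3}$. Given the classes, $\sum_j(\sigma_j)_+$ therefore has mean at least $b/45$ and variance at most $1/n=o(b^2)$. Finally, $\mathbb E\sum_j\sigma_j^2=1/(40n)$. So (E1) fails with probability at most $1/40+o(1)$.

Condition on a sample satisfying (E1). Each draw after the first batch has weight at most $1/N$. For a class of sample frequency $\pi$, Bernstein's inequality and a union bound give

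$$\Big|\sum_{k\ge1}\omega_{t,k}([\mathbf 1_E]_k-\pi)\Big|\lesssim\sqrt{\pi\Lambda/N}+\Lambda/N.$$

The same holds for the union of the clock classes. Each block contains $\gtrsim BQ/h\ge\Lambda^2$ draws of each class in expectation. These facts give (E2), and Azuma's inequality gives (E3).

Now condition also on the classes of all draws. The signs of the draws from $P_j$ are independent with mean $\bar\zeta_j$. Their squared weights in (E4) sum to $O(\Lambda^7\Gamma/B)=\widetilde O(\epsilon^2)$. Hoeffding's inequality gives (E4).

By Markov's inequality, at least half of the first batch consists of clocks with unconditional probability at least $4/5$. The total clock mass is then always at least $1/3$. At least $1/4$ of mass comes from the last $\lceil3/\alpha\rceil$ steps, and it lies on at most $\min\{h,4N\}$ cells. The Cauchy–Schwarz inequality gives (E5). The total failure probability is at most $1/40+1/5+o(1)<1/4$. □

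Write $v_t^0=\langle v_t,e_0\rangle$ and $v_t^\perp=v_t-v_t^0e_0$. The masses sum to one, so (E2) implies

$$\|v_t^\perp\|\lesssim\kappa\sqrt{\Lambda/H}\qquad(t\ge L).\tag{B.3}$$

Call cell $j$ *spoiled* if $[\mathbf 1_{P_j}]_0>\Lambda/h$. At most $h/\Lambda$ cells are spoiled. An unspoiled cell is *positive* if $\sigma_j\ge b/(100h)$, and *negative* if $\sigma_j\le-b/(100h)$.

### B.3 Muon Records the Signs of the Sampling Errors

**Lemma 8 (Amplification).** *On the event of Lemma 7, every $t\le\min\{t_*,T\}$ satisfies*

$$|u_t|\le\sqrt\delta,\qquad|z_{j,t}|\le\tfrac12,\qquad0\le c_{j,t}\le\tfrac12.\tag{B.4}$$

*If $t_*<T$, then $z_{j,t_*}\ge3\theta$ for positive cells and $z_{j,t_*}\le-3\theta$ for negative cells.*

*Proof.* **Step 1: The clock controls the normalization.** Suppose that (B.4) holds up to time $t<t_*$. So far, the clock force has been $1$, the anchor force $0$, and the probe force $\zeta\delta$. By (E5), $\gamma_s\le\gamma$ for $s\le t$. Hence $\Gamma_{k,t+1}\le\Gamma$ for $k\ge1$, and $\Gamma_{0,t+1}\le\Gamma/\alpha\le h$. The block counts in (E2) give

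$$|u_{t+1}|\le T\gamma\delta\le\sqrt\delta,\qquad|z_{j,t+1}|\le h\delta+O(\theta\Lambda^7)=o(1).$$

The first $L$ steps move $c_j$ by at most $\kappa'\eta L=o(1)$. The later steps move it by $O(\Lambda^{-10}(\Lambda^7+h\beta^L))=o(1)$. This proves (B.4) by induction.

Since $\theta\kappa\le\kappa'$, (E2) also gives $\|v_s\|\lesssim\kappa'\sqrt{\Lambda/H}$ for $L\le s<t_*$. Thus $\gamma_s\ge\gamma/\Lambda$ at these times. Consequently, for $i\ge1$, $(i+2)Q\le t\le t_*$ and $E\in\{A_j,P_j\}$,

$$\sum_{iQ\le k<(i+1)Q}\Gamma_{k,t}[\mathbf 1_E]_k\ge c\Lambda.\tag{B.5}$$

**Step 2: The seed has the correct sign.** Assume now that $t_*<T$. Write $z_{j,t}=X_t+\delta Y_t$, where

$$X_t=\sum_{k<t}\Gamma_{k,t}[\mathbf 1_{A_j}]_k\,\psi_A(z_{j,k}),\qquad Y_t=\sum_{k<t}\Gamma_{k,t}[\zeta\mathbf 1_{P_j}]_k.$$

Let $t_1=\lceil\Lambda\rceil Q$. Since $|\psi_A(r)|\le|r|$, the discrete Grönwall inequality gives, for every cell and every $t\le t_1$,

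$$|z_{j,t}|\le(h+1)\delta e^{O(\Lambda^3)}\le\sqrt\delta.$$

Until $t_1$, the part of $v_t$ orthogonal to the vectors $e'_j$ therefore has norm $O(\sqrt\delta)$. It follows that $\gamma_t=\bar\gamma_t(1+O(\delta^{1/3}))$, so (E4) also holds with $\Gamma_{k,t}$ in place of $\bar\Gamma_{k,t}$ for $t\le t_1$.

Fix a positive cell. Then $\bar\zeta_j\ge b/3$, and the first batch contributes at most $\Gamma\Lambda/(\alpha h)=\widetilde O(\vartheta b)$ to $|Y_t|$. Hence

$$Y_t\ge\frac b3\sum_{1\le k<t}\Gamma_{k,t}[\mathbf 1_{P_j}]_k-o(b)\qquad(t\le t_1).$$

In particular, $Y_t\ge-b$ for $t\le t_1$. By (B.5), $Y_t\ge2b$ for $3Q\le t\le t_1$.

**Step 3: Growth.** The force $\psi_A$ is nonnegative on $[-\delta b,4]$, and $\Gamma_{k,t}$ is nondecreasing in $t$. By induction, $X_t$ is nonnegative and nondecreasing until $t_1$. For $3\le i\le\lceil\Lambda\rceil-2$, (B.5) gives

$$X_{(i+2)Q}\ge c\Lambda\min\{X_{iQ}+\delta b,\theta\}.$$

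Iterating yields $X_{t_1}\ge\delta e^{3\Lambda}$.

Up to $t_*$ we have the crude bound $|Y_t|\le h+O(\Lambda^7)\le e^{2\Lambda}$. So after $t_1$, the sequence $X_t$ remains nondecreasing and $z_{j,t}-\delta b\ge X_t/2$. Now (B.5) gives $X_{(i+2)Q}\ge c\Lambda\min\{X_{iQ}/2,\theta\}$. After $O(\Lambda^4)$ further blocks, $X_t\ge6\theta$, and hence $z_{j,t_*}\ge3\theta$. Negative cells are symmetric because $\psi_A$ is odd. □

After $t_*$, we no longer control $\gamma_t$ precisely. The next lemma shows that the recorded signs nevertheless persist.

**Lemma 9 (Persistence).** *On the event of Lemma 7, the following hold for $t_*\le t<T$.*

*(a) If $\eta L=o(1)$, then $|u_t|\le1/2$.*

*(b) If $N\ge h\Lambda^2$, then all $|z_{j,t}|\le5$. Each positive cell has increments $\gtrsim\theta\kappa^2\gamma_t/h$ until its reading exceeds $7/2$, and stays in $[3,5]$ afterwards.*

*(c) Positive cells satisfy $z_{j,t}\ge2\theta$, and negative cells satisfy $z_{j,t}\le-2\theta$.*

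*Proof.* (a) If $|u_t|\ge1/4$, all recent anchors push toward zero with force at least $1/6$. Their mass is at least $1/42$, whereas the probe forces are at most $\theta$. Thus $u$ moves toward zero.

(b) The amplifier and probe masses of a cell agree up to a factor $1+o(1)$. If $2\theta\le|z_{j,t}|\le7/2$, all recent amplifiers push away from zero with force $\theta$. If $|z_{j,t}|\ge9/2$, they push toward zero with force $\theta$. In both cases they dominate the probes, whose forces are at most $\theta/4+\delta$ for any value of $u$. Each step changes $z_j$ by $o(\theta)$, so (b) follows. This also proves (c) when $N\ge h\Lambda^2$.

(c) If $N<h\Lambda^2$, Lemma 5(d) gives $D=\widetilde O(\epsilon)$, so (a) applies. The slow clock ensures $\gamma_t\lesssim\delta^{-1/2}$. The seeds and the old draws therefore move $z_j$ by only $O(T\sqrt\delta)=o(\theta)$ in total.

Suppose that $2\theta\le|z_{j,t}|\le7/2$. Recent amplifiers push away from zero. The force $\psi_P$ is nonnegative, and it vanishes when $z_j<0$ because $|u|\le1/2$. So no remaining force pushes toward zero, and (c) follows from Lemma 8. □

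### B.4 The Recorded Signs Create a Force

Define

$$G(z)=\sum_j\sigma_j\psi_P(z_j),\qquad g_0=\frac{\theta b}{500}.$$

Under (E1), comparing $\Phi$ with its value at $u=0$ gives

$$|\Phi(w)-G(z)|\le|U|+\delta,\qquad\Phi(w)\ge G(z)-U_+-\sqrt\delta.\tag{B.6}$$

The second inequality holds because, for $u<0$, the anchor dominates the change in the probe forces. By the Cauchy–Schwarz inequality,

$$|G(z_{t+1})-G(z_t)|\le\theta\kappa\eta/\sqrt n=o(g_0\kappa\eta).\tag{B.7}$$

Suppose that all negative cells have $z_j\le0$, and that all but $o(h)$ positive cells have $z_j\in[3,5]$. The spoiled and exceptional cells contribute $o(b)$ to $\sum_j|\sigma_j|$, by (E1). The other cells that are neither positive nor negative contribute at most $b/100$. Therefore

$$G(z)\ge\frac\theta4\Big(\frac b{50}-\frac b{100}-o(b)\Big)\ge g_0.\tag{B.8}$$

This force makes $u$ drift, even when batch noise dominates the momentum. To state this, define

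$$\Theta_t=\mathbf 1_{\text{(E1)}}\min\{(2G(z_t)/g_0-1)_+,1\},\qquad\bar U_t=\sum_k\omega_{t,k}|U_k|.$$

**Lemma 10 (Drift).** *Suppose also that $\epsilon\ge n^{-2}$. There is $\varsigma\ge1$ such that, for all $L\le t<T$,*

$$\mathbb E\big[\Theta_{t-L}(U_{t+1}-U_t)\big]\ge\eta\varsigma\Big(\widetilde\Omega(b)\,\mathbb E\Theta_{t-L}-\widetilde O\big(\epsilon+\mathbb E|U_{t-L}|+\mathbb E|U_t|+\mathbb E\bar U_t\big)\Big).$$

*Proof.* We may restrict attention to $\Theta_{t-L}>0$. Then (E1) holds and $G(z_{t-L})\ge g_0/2$. Events of conditional probability $O(n^{-2})$ are absorbed by the term $\epsilon$. Recall that $u_{t+1}-u_t=\eta v_t^0/(2\|v_t\|)$.

**Case 1: $N\ge\Lambda^{18}b^{-2}$.** Assume (E2) and (E3). The error in (E3) is $o(g_0)$, and so is the change in $G$ over $L$ steps. If $|U_t|+\bar U_t\le g_0/8$, then (B.6) gives $v_t^0\ge g_0/8$. By (B.3), $\|v_t^\perp\|=\widetilde O(\vartheta b)=o(g_0)$, so $U_{t+1}-U_t\ge\eta/4$. In all cases,

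$$U_{t+1}-U_t\ge\frac\eta4-\frac{8\eta}{g_0}\big(|U_t|+\bar U_t\big).$$

The claim follows with $\varsigma=1/b$.

**Case 2: $N<\Lambda^{18}b^{-2}$.** Take $\varsigma=\sqrt N$. Lemma 5(d) gives $\eta L=\widetilde O(\epsilon)$. Condition on $S$ and on the draws up to step $t-L$. If $|u_{t-L}|>1/2$, the bound $U_{t+1}-U_t\ge-\eta$ suffices. Otherwise $U_{t+1}-U_t=u_{t+1}-u_t$.

Form $\tilde v$ from $v_t$ by dropping the old draws and the seeds, and evaluating all other forces at $w_{t-L}$ with $u$ set to zero. Then

$$\|v_t-\tilde v\|\lesssim r:=|U_{t-L}|+\eta L+\sqrt\delta.$$

The vector $\tilde v^\perp$ depends only on the classes of the recent draws. Moreover,

$$X:=2\tilde v^0=\sum_i\omega_i\zeta_i\,\psi_P(z_{j_i,t-L}),$$

where the sum runs over the recent probe draws, with weights $\omega_i\le1/N$.

Let $\mu$ and $\varrho^2$ be the mean and variance of $X$ given these classes. We claim that, with probability $1-O(n^{-2})$ over the classes,

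$$\mu\ge g_0/4,\qquad\varrho\asymp\theta/\sqrt N,\qquad\|\tilde v^\perp\|\le\varrho/2.$$

For the first bound, $\mu$ has expectation $(1-\beta^L)G(z_{t-L})$, and Hoeffding's inequality bounds its deviation by $\widetilde O(b/\sqrt N)=o(g_0)$. For the second, (E1) gives $\sum_j\psi_P(z_{j,t-L})^2\ge nG(z_{t-L})^2\gtrsim\theta^2h$. Hence $\varrho^2$ is a sum of independent terms in $[0,\theta^2/N^2]$ with expectation $\asymp\theta^2/N$, and Chernoff's inequality applies. The third follows as in (B.3), since $\kappa\sqrt{\Lambda/H}=\widetilde O(\vartheta/\sqrt N)$ in this case.

Fix such classes, and let $\varphi(s)=s/\sqrt{s^2+4\|\tilde v^\perp\|^2}$, with $\varphi(0)=0$. The directions of $v_t$ and $\tilde v$ differ by at most $2\|v_t-\tilde v\|/\|\tilde v\|$, so

$$\frac{v_t^0}{\|v_t\|}\ge\varphi(X)-C\min\{1,r/|X|\}.$$

By (A.1), replacing $X$ with $X'\sim\mathcal N(\mu,\varrho^2)$ changes the expectation of the right side by $O(N^{-1/2})$. The function $\varphi$ is odd and nondecreasing, with $\varphi(\varrho)\ge1/2$. Thus

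$$\mathbb E\varphi(X')\ge\tfrac12\big(\mathbb P(X'\ge\varrho)-\mathbb P(X'\le-\varrho)\big)\gtrsim\min\{1,\mu/\varrho\}=\widetilde\Omega(b\sqrt N).$$

Also $\mathbb E\min\{1,r/|X'|\}\lesssim(r/\varrho)\log(2+\varrho/r)=\widetilde O(r\sqrt N)$. The conditional mean of $v_t^0/\|v_t\|$ is therefore at least

$$\sqrt N\big(\widetilde\Omega(b)-\widetilde O(r)-O(1/N)\big).$$

Lemma 5(c) gives $1/N=\widetilde O(\epsilon)$, which completes the proof. □

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

Suppose that $\mathrm{Err}\le\epsilon$ on all of $\mathcal P_{p,d}$. Lemma 5 implies (B.1), because part (a) forces $d_*\gtrsim\Lambda^{2K}$ and part (b) gives $\eta\le1$ and $D\le T$. Consider the problem of Section B. We derive incompatible bounds on

$$\bar\Theta=\frac1T\sum_{t<T-L}\mathbb E\Theta_t.$$

**Step 1: $\bar\Theta=o(1)$.** By Lemma 6(a), $\sum_{t<T}\mathbb E|U_t|\lesssim\epsilon T$. Since $U_0=0$, we also have $\sum_{t<T}\bar U_t\le\sum_{t<T}|U_t|$. By (B.7), $|\Theta_{t+1}-\Theta_t|\le\eta$, so summation by parts gives

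$$\sum_{t=L}^{T-1}\Theta_{t-L}(U_{t+1}-U_t)\le2+\eta\sum_{t<T}|U_t|.$$

Sum Lemma 10 over $t$ and divide by $\eta\varsigma T$. This yields

$$\widetilde\Omega(b)\,\bar\Theta\le\widetilde O(\epsilon)+2/R=\widetilde O(\epsilon).$$

Hence $\bar\Theta=\widetilde O(\vartheta^2)=o(1)$.

**Step 2: $\bar\Theta\gtrsim1$.** By Markov's inequality, with probability at least $1/2$ the event of Lemma 7 holds together with

$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|\le4\epsilon.\tag{C.1}$$

Since $L=o(T)$, it suffices to show that $G(z_t)\ge g_0$ at $T/2-o(T)$ times on this event.

*Case $D\le1$.* At least half of the times satisfy $\|\nabla F(w_t)\|\le8\epsilon$. By Lemmas 6(c) and 8, each such time exceeds $t_*$. By Lemmas 6(b) and 9(c), at most $O((\epsilon h/\kappa\theta)^2)=o(h)$ positive cells then lie outside $[3,5]$. So (B.8) applies.

*Case $D>1$.* Lemma 5(d) gives $N=\widetilde\Omega(\epsilon^{-3})\ge h\Lambda^2$. Also $\eta t_*=\widetilde O(D/(\vartheta b))$, so $t_*=o(T)$ by Lemma 5(b). We must show that motion along $e_0$ does not stall the cells. Consider the identity

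$$U_{t+1}v_t^0-U_tv_{t-1}^0=(U_{t+1}-U_t)v_t^0+U_t(v_t^0-v_{t-1}^0).$$

The first term on the right is nonnegative, and it equals $\eta(v_t^0)^2/(2\|v_t\|)$ when $|u_t|\le1/2$. The second has magnitude at most $\alpha|U_t|$. Summing, and using (C.1) and Lemma 6(a), we obtain

$$\frac1T\sum_{1\le t<T}\mathbf 1\{|u_t|\le\tfrac12\}\frac{(v_t^0)^2}{\|v_t\|}\lesssim\frac1R+\frac\epsilon D\lesssim\frac\epsilon D.$$

Now $\|v_t\|\le(v_t^0)^2/\|v_t\|+\|v_t^\perp\|$. Together with (B.3), this gives $\|v_t\|=\widetilde O(\vartheta b/D)$ at all but $o(T)$ times. Therefore

$$\sum_{t_*\le t<T/2}\frac{\theta\kappa^2\gamma_t}h=\widetilde\Omega\Big(\frac{R\vartheta b}D\Big)=\widetilde\Omega(1/\vartheta)\to\infty.$$

By Lemma 9(b), all positive cells lie in $[3,5]$ from time $\lceil T/2\rceil$ on. So (B.8) applies again.

Steps 1 and 2 contradict each other. □

### C.2 Proof of Theorem 4

The hypothesis gives $D\le\epsilon$ and $N\ge\epsilon^{-2}$. Hence (B.1) holds, $N\ge h\Lambda^2$ and $\eta L=o(g_0)$. Since $D\le1$, the problem of Section B does not depend on $\eta,\beta,B$.

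Work on the event of Lemma 7. For $t\le t_*$, Lemmas 6(c) and 8 give $\|\nabla F(w_t)\|\ge\epsilon$. For later times, define

$$\tau_t=\frac{\kappa^2}h\sum_{t_*\le s<t}\gamma_s.$$

By (E2), $c_{j,t}\le1/2+O(\Lambda^{-10}\tau_t)$. While $\tau_t\le\Lambda^9$, Lemma 6(c) therefore still gives $\|\nabla F(w_t)\|\ge\epsilon$. During this period $\gamma_t\le\gamma$, so the increments of $\tau$ are $o(1)$.

By Lemma 9 and (B.8), $G(z_t)\ge g_0$ at all times with $\tau_t\ge C\Lambda^8$. The function $\Phi$ is $1$-Lipschitz, so (E3) gives $2v_t^0=\Phi(w_t)+o(g_0)$. If such a time has $u_t\le g_0/2$, then (B.6) yields

$$u_{t+1}-u_t\gtrsim g_0\gamma_t=\frac{g_0}{\vartheta^2b^2}(\tau_{t+1}-\tau_t).$$

The factor $g_0/(\vartheta^2b^2)$ tends to infinity, and $|u_t|\le1/2$ by Lemma 9(a). Thus $u_t\ge g_0/2-\eta$ at all times with $\tau_t\ge C\Lambda^8+1$. At those times, Lemma 6(a) gives $\|\nabla F(w_t)\|\gtrsim g_0$, which exceeds $\epsilon$. The two ranges of $\tau_t$ cover the whole run.

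Finally, Lemmas 8 and 9 give $|u_t|\le1/2$ and $|z_{j,t}|\le5$. After $t_*$, (E2) shows that a clock reading increases when it is below $1/2$ and decreases when it is above $7/2$. All predictions are therefore at most $6$ in absolute value. □

### C.3 Proof of Theorem 2

**Optimization error.** We use the argument of Cutkosky & Mehta (2020). With $m_t=\mathbf M_t^\top a$, smoothness gives

$$F_S(w_{t+1})\le F_S(w_t)-\eta\|\nabla F_S(w_t)\|+2\eta\|m_t-\nabla F_S(w_t)\|+\eta^2/2.$$

The lag, the first batch and the later batch noise contribute at most $D$, $\beta^t$ and $N^{-1/2}$, respectively, to $\mathbb E\|m_t-\nabla F_S(w_t)\|$. Since $F_S\ge0$ and $F_S(0)\le1$,

$$\mathbb E\,\frac1T\sum_{t<T}\|\nabla F_S(w_t)\|\le\frac1R+\frac\eta2+2D+\frac2{\alpha T}+\frac2{\sqrt N}\lesssim b.$$

**Generalization gap.** All iterates satisfy $\|w_t\|\le R\le2/b$. Let $k=\lceil d_*\rceil$. Write $w=w'+w''$, where $w'$ is the projection onto the first $k$ eigenvectors of $\mathbb E[xx^\top]$. For fixed $w'$, define

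$$Z(w')=\sup_{\|w''\|\le R,\ \|e\|\le1}\big\langle e,\nabla F(w'+w'')-\nabla F_S(w'+w'')\big\rangle.$$

For each example, the map $(r,s)\mapsto\ell'(y,\langle w',x\rangle+r)\,\mathrm{clip}(s)$ is $\sqrt2$-Lipschitz. Maurer (2016) shows that composing a vector-valued class with $M$-Lipschitz scalar maps gives Rademacher complexity at most $\sqrt2M$ times that of the original class with independent signs on its coordinates. Applying this to $(\langle w'',x\rangle,\langle e,x\rangle)$ after symmetrization gives

$$\mathbb EZ(w')\lesssim\frac1{\sqrt n}\Big(1+R\Big(\sum_{j>k}\lambda_j\Big)^{1/2}\Big).$$

The tail sum vanishes if $d\le n^{1/(p+1)}$. Otherwise it is at most $C_pk^{1-p}$, where for $p=1$ we use $\sum_j\lambda_j\le1$. In both cases, $\mathbb EZ(w')\le C_pb$.

Changing one example changes $Z(w')$ by at most $2/n$. By McDiarmid's inequality, maximizing over a $1/n$-net of at most $(3Rn)^k$ values of $w'$ adds $O(\sqrt{k\log(3Rn)/n})=O(b\sqrt{\log n})$ in expectation. Smoothness extends the bound from the net to the whole ball at a cost of $2/n$. Adding the optimization error proves the theorem. □
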